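\documentclass{article}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[hidelinks]{hyperref}

\newcommand{\I}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\gap}{\operatorname{gap}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Information-Directed Selection Is Second-Order Optimal\\
for Best-$k$-Arm Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many samples are needed to find the $k$ best of $K$ Gaussian arms with
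error probability $\delta$. For $k=1$ and distinct means, \citet{you2023} proved that
top-two Thompson sampling with information-directed selection has expected sample size
$(1+o(1))T^*\ell$, where $\ell=\log(1/\delta)$ and $T^*$ is the optimal constant.
For every $k$ and every instance with a unique answer, we prove the bound
$T^*\ell+\kappa\sqrt{\ell}+O(\log\ell)$, with an explicit coefficient $\kappa\ge0$.
This coefficient is optimal: every $\delta$-correct algorithm needs
$T^*\ell+\kappa\sqrt{\ell}-O(\ell^{1/6})$ samples in expectation. We determine exactly
when $\kappa$ vanishes. It does so for distinct means, and then the algorithm is within
$O(\log\log(1/\delta))$ samples of the optimum. When $1<k<K-1$, certain ties make
$\kappa$ positive, a cost that does not arise in best-arm identification.
\end{abstract}

\section{Introduction}

In best-$k$-arm identification, a decision maker samples $K$ arms one at a time until
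she can name the $k$ largest means with error probability at most $\delta$. The case
$k=1$ is best-arm identification (BAI). As $\ell=\log(1/\delta)$ grows, the least
possible expected sample size is $(1+o(1))T^*\ell$, where $T^*$ is the value of an
allocation problem \citep{garivier2016}.

Top-two algorithms \citep{russo2020} avoid solving this problem. In each round they
propose two candidates and play one of them. \citet{you2023} introduced
\emph{information-directed selection} (IDS), a parameter-free rule for choosing between
the candidates. Their main theorem says that top-two Thompson sampling (TTTS) with IDS
satisfies $\limsup_{\delta\to0}\E[\tau_\delta]/\ell\le T^*$ for Gaussian BAI with
distinct means. They left $k>1$ to future work. Their theorem also gives no bound on the
$o(\ell)$ excess, so it does not say how closely the algorithm approaches the optimum.

\paragraph{Our contributions.}
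We determine the coefficient of $\sqrt\ell$ in the optimal sample size, and show that
IDS attains it. The results hold for all $k$ and all Gaussian instances with a unique
best-$k$ set.
\begin{enumerate}
\item TTTS with IDS satisfies
$\E[\tau_\delta]\le T^*\ell+\kappa\sqrt\ell+O(\log\ell)$ (Theorem~\ref{thm:main}).
So do the two computationally efficient variants proposed by \citet{you2023}.
\item Every $\delta$-correct algorithm, even one designed for the instance at hand,
satisfies $\E[\tau_\delta]\ge T^*\ell+\kappa\sqrt\ell-O(\ell^{1/6})$
(Theorem~\ref{thm:lower}).
\item The coefficient $\kappa$ has a closed form in terms of the optimal allocation and
normal order statistics (Proposition~\ref{prop:kappa}). It is zero if the means are
distinct or $k\in\{1,K-1\}$. It is positive, for example, if $k=2$ and the means are
$\theta_1=\theta_2>\theta_3>\theta_4$.
\end{enumerate}
The upper bound comes from a pathwise expansion of the stopping statistic with
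logarithmic error (Theorem~\ref{thm:anytime}). That theorem also shows that the sampling
proportions converge at rate $\sqrt{\log n/n}$.

\paragraph{Related work.}
With a fixed selection probability, top-two algorithms for BAI have been analyzed
asymptotically \citep{qin2017,shang2020,jourdan2022} and at finite confidence
\citep{jourdan2023,nguyen2026}. Such algorithms do not attain $T^*$ in general.
\citet{qinyou2025} extend the first-order guarantee for IDS to thresholding bandits and
$\varepsilon$-BAI. \citet{bandyopadhyay2024} give a first-order optimal top-two rule for
BAI in exponential families. For general $k$, \citet{goldberger2026} give a simple
Bayesian rule that achieves at least half of the optimal posterior convergence rate.

Beyond top-two methods, the game-based algorithm of \citet{degenne2019} has expected
sample size at most $T^*\ell+\tilde O(\sqrt\ell)$. The finite-confidence bounds of
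\citet{wang2021} and \citet{barrier2022} have a factor $1+\varepsilon$ on the leading
term, and the bound of \citet{poiani2025} for Track-and-Stop has remainder
$\tilde O(\ell^{3/4})$. None of these identifies a second-order coefficient. Our lower
bound shows that for best-$k$-arm identification a remainder of order $\sqrt\ell$ cannot
be removed in general.

Second-order theory is classical when there are finitely many simple hypotheses. A
square-root term given by an expected Gaussian maximum appears when several alternatives
are equally hard to reject \citep{dragalin2000}, and \citet{keener1984} and
\citet{lalley1986} study the controlled problem. Our term has the same origin, with the
optimal dual solutions in the role of the equally hard alternatives. The sources of our
proof techniques are credited in Appendix~\ref{app:outline}.

\section{Preliminary}

\paragraph{Problem formulation.}
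Fix $1\le k<K$. Arm $a\in[K]$ gives independent $N(\theta_a,1)$ rewards; any known
common variance reduces to this case by scaling. We consider the instances $\bm\theta$
whose $k$-th and $(k+1)$-th largest means differ. All other ties are allowed. Let $\I$
be the set of the $k$ best arms. We call an element $e=(i,j)$ of $\cE=\I\times\I^c$ an
\emph{edge}, and write $\Delta_e=\theta_i-\theta_j>0$.

In round $t=0,1,\dots$ the algorithm plays an arm $I_t$. Let $N_{t,a}$ and
$\theta_{t,a}$ be the number and the average of the rewards of arm $a$ before round $t$,
and let $S_{t,a}$ be the sum of these rewards minus $N_{t,a}\theta_a$. We write
$\bm N_t$ and $\bm S_t$ for the corresponding vectors. An algorithm is
\emph{$\delta$-correct} if, on every instance, the probability that it stops and returns
a wrong set is at most $\delta$. Throughout, $\ell=\log(1/\delta)$.

\paragraph{Top-two algorithms with IDS.}
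We study the three algorithms of \citet{you2023} with independent uninformative priors.
Each arm is first played once. For $t\ge K$ the posterior is
$\Pi_t=\bigotimes_a N(\theta_{t,a},1/N_{t,a})$. Define
\[
\hat C_{t,(i,j)}=\frac{(\theta_{t,i}-\theta_{t,j})^2}{2(1/N_{t,i}+1/N_{t,j})}.
\]
The algorithm draws from $\Pi_t$ and lets $\I_t$ be the best-$k$ set of the draw. It
then proposes a pair $e_t\in\I_t\times\I_t^c$ by one of the following sub-routines.
\begin{description}
\item[TTTS.] Draw again until the best-$k$ set $\I_t'$ differs from $\I_t$. Take any
$e_t\in(\I_t\setminus\I_t')\times(\I_t'\setminus\I_t)$.
\item[TS-PPS.] Take $e_t=(i,j)$ with probability proportional to
$\Pi_t(\tilde\theta_j>\tilde\theta_i)$.
\item[TS-KKT$(\rho)$.] Take a pair $e_t=(i,j)$ that minimizes
$\hat C_{t,(i,j)}-\rho\log(1/N_{t,i}+1/N_{t,j})$, where $\rho\ge0$ is fixed.
\end{description}
Given $e_t=(i,j)$, IDS plays $i$ with probability $N_{t,j}/(N_{t,i}+N_{t,j})$ and
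otherwise plays $j$.

\section{Second-order complexity of best-\texorpdfstring{$k$}{k}-arm identification}

\paragraph{Problem complexity.}
For $\bm N\in(0,\infty)^K$ and $e=(i,j)\in\cE$, let
\[
C_e(\bm N)=\frac{\Delta_e^2}{2(1/N_i+1/N_j)},\qquad
\Gamma(\bm N)=\min_{e\in\cE}C_e(\bm N),\qquad
T^*=\min\Big\{\sum_aN_a:\Gamma(\bm N)\ge1\Big\}.
\]
By homogeneity, $1/T^*$ is the maximum of $\Gamma$ over the simplex, which
\citet{you2023} denote by $\Gamma^*_{\bm\theta}$. In the variables $v_a=1/N_a$, the
problem is to minimize the strictly convex function $\sum_a1/v_a$ under the linear
constraints $v_i+v_j\le\Delta_e^2/2$. Hence the minimizing $\bm N$ is unique. We denote
it by $\bm u$, so that the optimal allocation is $\bm p^*=\bm u/T^*$.

\paragraph{Dual solutions.}
Call an edge \emph{tight} if $C_e(\bm u)=1$, and let $\cE^*$ be the set of tight edges.
The KKT multipliers of the problem above form the nonempty polytope
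\[
\cY=\Big\{\bm y\in[0,\infty)^{\cE^*}:\ \sum_{e\ni a}y_e=u_a^2
\ \text{ for all }a\in[K]\Big\}.
\]
Up to a rescaling of each coordinate, these are the dual variables of \citet{you2023}.
With independent standard normal variables $G_1,\dots,G_K$, define
\begin{equation}\label{eq:F}
F(\bm s)=\max_{\bm y\in\cY}\sum_{e=(i,j)\in\cE^*}y_e\Delta_e
\Big(\frac{s_j}{u_j}-\frac{s_i}{u_i}\Big),
\qquad
\kappa=\E\,F\big(\sqrt{u_1}\,G_1,\dots,\sqrt{u_K}\,G_K\big).
\end{equation}
The function $F$ is convex, Lipschitz and positively homogeneous.

\begin{theorem}[Second-order lower bound]\label{thm:lower}
For every instance there is a constant $C$ such that, for all sufficiently small
$\delta$, the stopping time $\tau$ of every $\delta$-correct algorithm satisfies
\[
\E_{\bm\theta}[\tau]\ \ge\ T^*\ell+\max\big\{\kappa\sqrt\ell-C\ell^{1/6},\,-C\big\}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The bound $T^*\ell-C$ is the usual one
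\citep{garivier2016,you2023}, and the new part is the term $\kappa\sqrt\ell$. Each
$\bm y\in\cY$ defines an average of log-likelihood ratios whose drift is $1/T^*$
whichever arm is played. All of these averages must come close to $\ell$ before the
algorithm can stop. If they have different noise, the algorithm has to wait for the
slowest one.

\subsection{Structure of the second-order coefficient}

A \emph{class} is a maximal set of arms with the same mean. By uniqueness, $\bm u$ takes
a single value $u_\cC$ on a class $\cC$. Since $\cY\ne\emptyset$, the measures
$\sum_{i\in\I}u_i^2\delta_{\theta_i}$ and $\sum_{j\in\I^c}u_j^2\delta_{\theta_j}$ have
equal mass. Let $\pi$ be their monotone (quantile) coupling. Two classes are
\emph{matched} if $\pi$ gives positive mass to their pair of means.

Restrict $\pi$ to the pairs that contain the mean of $\cC$, and normalize it. We call the
resulting law of the difference of the two means the \emph{gap distribution} of $\cC$.
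Let $q_\cC$ be its quantile function. With $m=|\cC|$, put
\[
\bar\Delta_{\cC,r}=m\int_{(r-1)/m}^{r/m}q_\cC(x)\,\mathrm dx,\qquad r=1,\dots,m.
\]
Let $G_{1:m}\le\dots\le G_{m:m}$ be the order statistics of $m$ independent standard
normal variables.

\begin{proposition}[Closed form]\label{prop:kappa}
We have
\[
\kappa=\sum_{\cC}u_\cC^{3/2}\sum_{r=1}^{|\cC|}\bar\Delta_{\cC,r}\,\E[G_{r:|\cC|}].
\]
Moreover, $\kappa>0$ if and only if some class with at least two arms is matched with at
least two classes. In particular, $\kappa=0$ if the means are distinct or
$k\in\{1,K-1\}$.
\end{proposition}

The proof is in Appendix~\ref{app:kappa}.

\begin{example}
Let $K=4$, $k=2$ and $\theta_1=\theta_2>\theta_3>\theta_4$. Each arm lies on a tight
edge and $u_1=u_2$, so all four edges are tight. Hence $u_4<u_3$ and
$2u_1^2=u_3^2+u_4^2$. The gap distribution of the top class gives probability
$u_4^2/(2u_1^2)<1/2$ to the larger gap. Therefore
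\[
\kappa=\frac{(\theta_3-\theta_4)\,u_4^2}{\sqrt{u_1}}\;\E[G_{2:2}]>0.
\]
Likewise $\kappa>0$ for the $50$-arm test instance of \citet{you2023}, which has $25$
equal top means and two different bottom means.
\end{example}

\section{Second-order optimality of information-directed selection}

\paragraph{Stopping and recommendation rule.}
Let $\hat\I_t$ be the empirical best-$k$ set. The Chernoff rule stops at
\[
\tau_\delta=\inf\{t\ge K:\hat Z_t>\gamma(t,\delta)\},\qquad
\hat Z_t=\min_{e\in\hat\I_t\times\hat\I_t^c}\hat C_{t,e},
\]
and returns $\hat\I_{\tau_\delta}$. We allow any threshold such that, for a fixed
$\alpha$,
\begin{equation}\label{eq:threshold}
\gamma(t,\delta)\le\ell+\alpha\log(t+\ell).
\end{equation}
This covers the thresholds $\log(C't^{\alpha'}/\delta)$ used by \citet{you2023}.

\begin{remark}[Correctness for every $k$]\label{rem:correct}
The threshold $\gamma(t,\delta)=\log(K^2t^3/\delta)$ satisfies \eqref{eq:threshold} and
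gives a $\delta$-correct algorithm. Indeed, an error requires an edge whose empirical
means, after some numbers $m,m'$ of samples, are reversed with $\hat C$ larger than
$\gamma(m+m',\delta)$. For a fixed edge and fixed $m,m'$, the Gaussian tail bound gives
probability at most $\delta K^{-2}(m+m')^{-3}$. These bounds sum to less than $\delta$.
\end{remark}

\begin{theorem}[Second-order optimality]\label{thm:main}
Consider any $1\le k<K$ and any Gaussian instance with a unique best-$k$ set. Run TTTS,
TS-PPS or TS-KKT$(\rho)$ with IDS, and stop with a threshold that satisfies
\eqref{eq:threshold}. Then, as $\delta\to0$,
\[
\E_{\bm\theta}[\tau_\delta]\ \le\ T^*\log(1/\delta)+\kappa\sqrt{\log(1/\delta)}
+O\big(\log\log(1/\delta)\big).
\]
The implied constant depends only on $\bm\theta$, $k$, $\alpha$ and $\rho$.
\end{theorem}

With the threshold of Remark~\ref{rem:correct}, Theorems~\ref{thm:lower}
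and~\ref{thm:main} give
\[
\lim_{\delta\to0}\frac{\E_{\bm\theta}[\tau_\delta]-T^*\ell}{\sqrt\ell}=\kappa,
\]
and no $\delta$-correct family has a smaller lower limit. When $\kappa=0$, each of the
three algorithms is within $O(\log\log(1/\delta))$ expected samples of the best
$\delta$-correct algorithm for the instance.

Theorem~\ref{thm:main} follows from a description of the sampling rule that does not
involve $\delta$.

\begin{theorem}[Pathwise expansion]\label{thm:anytime}
Run any of the three sampling rules without stopping. There are a constant $C$ and a
random variable $W\ge2$ with $\E[W\log W]<\infty$ such that, almost surely, for all
$n\ge K$ with $n\ge CW\log n$,
\[
|\bm N_n-n\bm p^*|\le C\big(\sqrt{n\log n}+W\log n\big),\qquad
\big|T^*\hat Z_n-n+F(\bm S_n)\big|\le CW\log n.
\]
\end{theorem}

Both theorems are proved in Appendix~\ref{app:main}.

\section{Conclusion}

For Gaussian best-$k$-arm identification, top-two algorithms with IDS attain the optimal
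coefficients of both $\log(1/\delta)$ and $\sqrt{\log(1/\delta)}$ at every instance.
When $\kappa>0$, our bounds place the next term of the optimal sample size between
$-C\ell^{1/6}$ and $C\log\ell$, and we do not determine its order. Our constants are not
uniform in the instance. The proof of the upper bound uses an identity for squared
counts that is specific to Gaussian rewards, so other reward families need a further
argument.

\begin{thebibliography}{99}
\bibitem[Agrawal and Goyal(2012)]{agrawal2012}
S.~Agrawal and N.~Goyal. Analysis of Thompson sampling for the multi-armed bandit
problem. \emph{COLT}, 2012.
\bibitem[Bandyopadhyay et~al.(2024)]{bandyopadhyay2024}
A.~Bandyopadhyay, S.~Juneja and S.~Agrawal. Optimal top-two method for best arm
identification and fluid analysis. arXiv:2403.09123, 2024.
\bibitem[Barrier et~al.(2022)]{barrier2022}
A.~Barrier, A.~Garivier and T.~Koc\'ak. A non-asymptotic approach to best-arm
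identification for Gaussian bandits. \emph{AISTATS}, 2022.
\bibitem[Bramson(1998)]{bramson1998}
M.~Bramson. State space collapse with application to heavy traffic limits for multiclass
queueing networks. \emph{Queueing Systems}, 30, 1998.
\bibitem[Degenne et~al.(2019)]{degenne2019}
R.~Degenne, W.~M. Koolen and P.~M\'enard. Non-asymptotic pure exploration by solving
games. \emph{NeurIPS}, 2019.
\bibitem[Dragalin et~al.(2000)]{dragalin2000}
V.~P. Dragalin, A.~G. Tartakovsky and V.~V. Veeravalli. Multihypothesis sequential
probability ratio tests II: Accurate asymptotic expansions for the expected sample size.
\emph{IEEE Trans. Inform. Theory}, 46, 2000.
\bibitem[Dupuis and Ishii(1991)]{dupuis1991}
P.~Dupuis and H.~Ishii. On Lipschitz continuity of the solution mapping to the Skorokhod
problem, with applications. \emph{Stochastics}, 35, 1991.
\bibitem[Garivier and Kaufmann(2016)]{garivier2016}
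A.~Garivier and E.~Kaufmann. Optimal best arm identification with fixed confidence.
\emph{COLT}, 2016.
\bibitem[Goldberger and Rudi(2026)]{goldberger2026}
M.~Goldberger and N.~Rudi. A simple and general approach to top-$k$ selection.
arXiv:2610.26407, 2026.
\bibitem[Hoffman(1952)]{hoffman1952}
A.~J. Hoffman. On approximate solutions of systems of linear inequalities.
\emph{J. Res. Nat. Bur. Standards}, 49, 1952.
\bibitem[Jourdan and Degenne(2023)]{jourdan2023}
M.~Jourdan and R.~Degenne. Non-asymptotic analysis of a UCB-based top two algorithm.
\emph{NeurIPS}, 2023.
\bibitem[Jourdan et~al.(2022)]{jourdan2022}
M.~Jourdan, R.~Degenne, D.~Baudry, R.~de~Heide and E.~Kaufmann. Top two algorithms
revisited. \emph{NeurIPS}, 2022.
\bibitem[Keener(1984)]{keener1984}
R.~Keener. Second order efficiency in the sequential design of experiments.
\emph{Ann. Statist.}, 12, 1984.
\bibitem[Lalley and Lorden(1986)]{lalley1986}
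S.~P. Lalley and G.~Lorden. A control problem arising in the sequential design of
experiments. \emph{Ann. Probab.}, 14, 1986.
\bibitem[Nguyen and Dam(2026)]{nguyen2026}
N.~Nguyen and T.~Q. Dam. Sharp non-asymptotic analysis of the penalized challenger in
$\beta$-EB-TCI for Bernoulli bandits. arXiv:2610.01951, 2026.
\bibitem[Poiani et~al.(2025)]{poiani2025}
R.~Poiani, M.~Bernasconi and A.~Celli. Non-asymptotic analysis of (Sticky)
Track-and-Stop. arXiv:2505.22475, 2025.
\bibitem[Qin et~al.(2017)]{qin2017}
C.~Qin, D.~Klabjan and D.~Russo. Improving the expected improvement algorithm.
\emph{NeurIPS}, 2017.
\bibitem[Qin and You(2025)]{qinyou2025}
C.~Qin and W.~You. Dual-directed algorithm design for efficient pure exploration.
arXiv:2310.19319, version of May 2025.
\bibitem[Russo(2020)]{russo2020}
D.~Russo. Simple Bayesian algorithms for best-arm identification.
\emph{Operations Research}, 68, 2020.
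\bibitem[Shang et~al.(2020)]{shang2020}
X.~Shang, R.~de~Heide, E.~Kaufmann, P.~M\'enard and M.~Valko. Fixed-confidence
guarantees for Bayesian best-arm identification. \emph{AISTATS}, 2020.
\bibitem[Wang et~al.(2021)]{wang2021}
P.-A. Wang, R.-C. Tzeng and A.~Proutiere. Fast pure exploration via Frank-Wolfe.
\emph{NeurIPS}, 2021.
\bibitem[You et~al.(2023)]{you2023}
W.~You, C.~Qin, Z.~Wang and S.~Yang. Information-directed selection for top-two
algorithms. \emph{COLT}, 2023. Full version: arXiv:2205.12086.
\end{thebibliography}

\appendix

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:anytime}}\label{app:main}

\subsection{Preliminary}

The positive constants $c,C$, and those in $O(\cdot)$, depend only on
$\bm\theta,k,\alpha,\rho$ and may change from line to line. Numbered constants keep
their values. The norm $|\cdot|$ is Euclidean. We generate the rewards of each arm in
advance, and let $S_a(m)$ be the centered sum of the first $m$ rewards of arm $a$. For an
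integer vector $\bm m$ put $\bm S(\bm m)=(S_a(m_a))_a$, so that
$\bm S_t=\bm S(\bm N_t)$. Since $F$ is Lipschitz and homogeneous,
\begin{equation}\label{eq:fixedm}
\big|\E F(\bm S(\bm m))-\kappa\sqrt\ell\big|
\le C\max_a\big|\sqrt{m_a}-\sqrt{\ell u_a}\big|
\le C|\bm m-\ell\bm u|/\sqrt\ell.
\end{equation}
We write $\Prob_t$ for probability given the history before round $t$. The process
$Z_t=\Gamma(\bm N_t)$ is computed with the true means. It is nondecreasing, and
$Z_t\le CN_{t,a}$ for every arm $a$.

For a tight edge $e=(i,j)$, let $\bar\theta_e=(u_i\theta_i+u_j\theta_j)/(u_i+u_j)$.
Define $\bm b_e,\bm d_e\in\R^K$, supported on $\{i,j\}$, by
$b_{e,a}=\theta_a-\bar\theta_e$ and $d_{e,a}=b_{e,a}^2/2$. Because
$1/u_i+1/u_j=\Delta_e^2/2$,
\[
b_{e,i}=\frac{2}{\Delta_eu_i},\quad b_{e,j}=-\frac{2}{\Delta_eu_j},\quad
d_{e,a}=\frac{2}{\Delta_e^2u_a^2}\ \ (a\in e),\quad
\langle\bm b_e,\bm u\rangle=0,\quad\langle\bm d_e,\bm u\rangle=1.
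\]
Put $\Lambda_e(\bm N,\bm s)=\langle\bm d_e,\bm N\rangle+\langle\bm b_e,\bm s\rangle$.
The substitution $\mu_e=y_e\Delta_e^2/2$ maps $\cY$ onto
\[
\mathcal M=\Big\{\bm\mu\in[0,\infty)^{\cE^*}:\sum_e\mu_e\bm d_e=(1,\dots,1)\Big\}.
\]
Pairing with $\bm u$ shows that $\sum_e\mu_e=T^*$ on $\mathcal M$. By \eqref{eq:F},
\begin{equation}\label{eq:dual}
\min_{\bm\mu\in\mathcal M}\sum_e\mu_e\Lambda_e(\bm N,\bm s)=\sum_aN_a-F(\bm s)
\qquad\text{for all }\bm N,\bm s\in\R^K.
\end{equation}

\subsection{Proof outline}\label{app:outline}

The proof has four steps.
\begin{enumerate}
\item After an initial phase, the proposed pair nearly minimizes the empirical
information. We bound the length of this phase by inverse posterior probabilities, as in
the regret analysis of \citet{agrawal2012}.
\item The counts stay within about $\sqrt{n\log n}$ of the optimal allocation.
\citet{you2023} use the fact that IDS gives the squared counts of the two candidates the
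same leading drift, and deduce one overall balance equation. We apply this fact to every
subset of arms. The resulting estimate is in the spirit of Lipschitz bounds for
reflection maps \citep{dupuis1991}.
\item Near the optimal allocation, IDS is a noisy subgradient method for a linear
program. The error bound of \citet{hoffman1952} gives a drift towards the solution set
over short windows, as in proofs of state space collapse \citep{bramson1998}.
\item Convexity of $F$ and optional stopping turn the pathwise expansion into a bound
on $\E[\tau_\delta]$.
\end{enumerate}

\subsection{Sufficient exploration}

Let $h_{t,a}$ be the probability that IDS plays $a$, given the history and $e_t$. Put
$\xi_{t,a}=\one\{I_t=a\}-h_{t,a}$.

\begin{lemma}\label{lem:good}
There is a random variable $W_0\ge1$ with $\E[W_0\log W_0]<\infty$ and the following
property. For $n\ge K$, put $L=\log n$ and $T_0=K+\lceil CW_0L\rceil$. On an event
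$\cG_n$ of probability at least $1-Cn^{-4}$:
\begin{enumerate}
\item[(a)] $|S_a(m)-S_a(m')|\le C\sqrt{|m-m'|L}$ for all $a$ and $0\le m,m'\le n$;
\item[(b)] for all $a$ and $K\le s\le t\le n$,
\[
\Big|\sum_{r=s}^{t-1}\xi_{r,a}\Big|\le C\sqrt{(t-s)L},\qquad
\Big|\sum_{r=s}^{t-1}N_{r,a}\xi_{r,a}\Big|\le Cn\sqrt{nL};
\]
\item[(c)] for $T_0\le t\le n$, we have $\hat\I_t=\I$, $e_t\in\cE$,
\[
\hat C_{t,e_t}\le\hat Z_t+CL\qquad\text{and}\qquad
C_{e_t}(\bm N_t)\le Z_t+C\sqrt{nL}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The variable $W_0$.} Fix a number $\zeta$ strictly between the $k$-th and
$(k+1)$-th largest means, and let $g_a=|\theta_a-\zeta|$. After $m$ rewards, the
posterior probability that arm $a$ lies on its true side of $\zeta$ is $\Phi(Y_{a,m})$.
Here $\Phi$ is the standard normal distribution function and
$Y_{a,m}\sim N(g_a\sqrt m,1)$. Define
\[
W_0=\prod_aW^{(a)},\qquad W^{(a)}=\sup_{m\ge1}1/\Phi(Y_{a,m}).
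\]
Then $\Prob_t(\I_t=\I)\ge1/W_0$ for all $t\ge K$.

The function $\psi=\Phi^{-1}\log\Phi^{-1}$, where $\Phi^{-1}$ means $1/\Phi$, satisfies
$\psi(y)\le Ce^{-y^2/2}$ for $y\ge0$ and $\psi(y)\le C(1+|y|)^3e^{y^2/2}$ for $y<0$.
Integrating against the density of $Y_{a,m}$ gives
\[
\E\psi(Y_{a,m})\le Ce^{-g_a^2m/4}
+Ce^{-g_a^2m/2}\int_0^\infty(1+r)^3e^{-g_ar}\,\mathrm dr.
\]
This is summable in $m$, so $\E[W^{(a)}\log W^{(a)}]<\infty$. The factors $W^{(a)}$ are
independent, and hence $\E[W_0\log W_0]<\infty$.

\emph{Concentration.} Parts (a) and (b) follow from the Gaussian tail bound, Azuma's
inequality and union bounds. Under (a), for $K\le t\le n$ and every $e=(i,j)\in\cE$,
\begin{equation}\label{eq:typical}
\bigg|\frac{\theta_{t,i}-\theta_{t,j}}{\sqrt{2(1/N_{t,i}+1/N_{t,j})}}
-\sqrt{C_e(\bm N_t)}\bigg|\le C\sqrt L.
\end{equation}
Call a time $t\in[K,n]$ \emph{typical} if \eqref{eq:typical} holds for all edges. This
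depends only on the history before round $t$.

\emph{The proposed pair.} Let $t$ be typical and put
$P_e=\Pi_t(\tilde\theta_j>\tilde\theta_i)$. We have $-\log P_e=\hat C_{t,e}+O(L)$ for all
$e\in\cE$. If $\theta_{t,i}\ge\theta_{t,j}$, this follows from $\hat C_{t,e}\le Cn$ and
the bounds $ce^{-y^2/2}/(1+y)\le\Phi(-y)\le e^{-y^2/2}$ for $y\ge0$. Otherwise
$P_e\ge1/2$, and $\hat C_{t,e}=O(L)$ by \eqref{eq:typical}.

Given $\I_t=\I$, both TTTS and TS-PPS propose $e$ with probability at most
$P_e/\max_{e'\in\cE}P_{e'}$. For TTTS this holds because proposing $e$ requires the
second draw to reverse $e$, while reversing any edge changes the best-$k$ set. So, with
conditional probability at least $1-n^{-5}$,
\begin{equation}\label{eq:nearmin}
\hat C_{t,e_t}\le\min_{e\in\cE}\hat C_{t,e}+CL.
\end{equation}
For TS-KKT$(\rho)$, \eqref{eq:nearmin} always holds when $\I_t=\I$, since the penalty is
$O(L)$.

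Choose $c_1$ large. If $t$ is typical and $Z_t\ge c_1L$, then \eqref{eq:typical} gives
$\hat\I_t=\I$ and $\Prob_t(\I_t\ne\I)\le\sum_eP_e\le n^{-5}$. It also gives
$|\hat C_{t,e}-C_e(\bm N_t)|\le C\sqrt{nL}$. By a union bound, the conclusions of (c)
hold at all such times outside an event of probability $O(n^{-4})$.

\emph{The initial phase.} Suppose that $t$ is typical and $Z_t<c_1L$. If $\I_t=\I$ and
\eqref{eq:nearmin} holds, then $C_{e_t}(\bm N_t)\le CL$. The less sampled candidate then
has at most $c_2L$ samples, for a constant $c_2$, and IDS plays it with probability at
least $1/2$. Thus $J_t=\one\{N_{t,I_t}\le c_2L\}$ satisfies
$\Prob_t(J_t=1)\ge1/(4W_0)$ at such times.

On every path, $\sum_{t\ge K}J_t\le Kc_2L$. The process
$\exp\big(\sum_{r=K}^{t}[\Prob_r(J_r=1)/2-J_r]\big)$ is a supermartingale. Markov's
inequality therefore gives $\sum_{t=K}^n\Prob_t(J_t=1)\le CL$ with probability at least
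$1-n^{-4}$. On this event and under (a), at most $CW_0L$ times in $[K,n]$ have
$Z_t<c_1L$. Since $Z_t$ is nondecreasing, they all precede $T_0$.
\end{proof}

Let $n_1\ge K$ be the least integer such that $\cG_n$ holds for all $n\ge n_1$. Then
$\Prob(n_1>n)=O(n^{-3})$, so $W=W_0+n_1$ satisfies $\E[W\log W]<\infty$. Part (a) with
horizon $\max\{n,n_1\}$ gives
\begin{equation}\label{eq:increments}
|\bm S_n-\bm S_m|\le C\sqrt{(n-m)\log(n+W)}\qquad(0\le m\le n).
\end{equation}

In the next two subsections we fix a path and an integer $n\ge K$ with
$n\ge c_0W\log n$, where $c_0$ is a large constant. Then $\cG_n$ holds. Put
\[
R=\sqrt{nL}+T_0,\qquad\bm x_t=\bm N_t-t\bm p^*.
\]
Increasing $c_0$ makes $R/n$ as small as we wish. The other constants in these two
subsections do not depend on $c_0$.

\subsection{Empirical balance on every subset of arms}

\begin{lemma}\label{lem:track}
For $n/2\le t\le n$, we have $|\bm x_t|\le CR$.
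\end{lemma}

\begin{proof}
All times in this proof lie in $[T_0,n]$.

\emph{Squared counts.} For $e_t=(i,j)$, put $f_t=2/(1/N_{t,i}+1/N_{t,j})$. Then
$f_t\le n$, and $f_t\le C(Z_t+R)$ by Lemma~\ref{lem:good}(c). The IDS probabilities
satisfy $2N_{t,a}h_{t,a}=f_t\one\{a\in e_t\}$, so
\[
N_{t+1,a}^2-N_{t,a}^2=f_t\one\{a\in e_t\}+2N_{t,a}\xi_{t,a}+\one\{I_t=a\}.
\]
Sum this identity, and use Lemma~\ref{lem:good}(b) and $T_0^2\le nR$. We obtain
\begin{equation}\label{eq:flow}
N_{t,a}^2=\sum_{r=T_0}^{t-1}f_r\one\{a\in e_r\}+O(nR).
\end{equation}
In particular $t^2/K\le\sum_aN_{t,a}^2\le CtZ_t+CnR$, and hence
\begin{equation}\label{eq:apriori}
t^2\le C(Z_t^2+nR).
\end{equation}

\emph{Comparison along an edge.} Let $\epsilon_a=1$ for $a\in\I$ and $\epsilon_a=-1$
otherwise. Define $D_{t,a}=\epsilon_a(N_{t,a}^2-Z_t^2u_a^2)$. We claim that
\begin{align}
D_{t,j}&\le C(D_{t,i})_++CnR&&\text{if }(i,j)\in\cE^*,\label{eq:tight}\\
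D_{t,i}&\le C(D_{t,j})_++CnR&&\text{if }(i,j)=e_t.\label{eq:played}
\end{align}
If $Z_t^2\le nR$, then \eqref{eq:apriori} gives $|D_{t,a}|\le CnR$ for all $a$, and both
claims hold. Otherwise $cZ_t\le N_{t,a}\le CZ_t$ for all $a$. Set
\[
\varphi_a=\epsilon_a\Big(\frac1{u_a}-\frac{Z_t}{N_{t,a}}\Big)
=\frac{D_{t,a}}{u_aN_{t,a}(N_{t,a}+Z_tu_a)}.
\]
The last denominator lies between $cZ_t^2$ and $CZ_t^2$. For $e=(i,j)\in\cE$,
\[
\varphi_i-\varphi_j=\frac{\Delta_e^2}2
\Big(\frac1{C_e(\bm u)}-\frac{Z_t}{C_e(\bm N_t)}\Big).
\]
If $e$ is tight, this is nonnegative, which gives \eqref{eq:tight}. If $e=e_t$, it is at
most $CR/Z_t$, because $C_e(\bm u)\ge1$ and $C_e(\bm N_t)\le Z_t+CR$. Since
$Z_t\le Cn$, this gives \eqref{eq:played}.

\emph{Subsets.} For $\cA\subseteq[K]$, put $D_t(\cA)=\sum_{a\in\cA}D_{t,a}$ and
$\chi_\cA(i,j)=\one\{i\in\cA\}-\one\{j\in\cA\}$. Fix $\bm y\in\cY$. By \eqref{eq:flow}
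and the definition of $\cY$,
\begin{equation}\label{eq:cut}
D_t(\cA)=\sum_{r=T_0}^{t-1}f_r\chi_\cA(e_r)
-Z_t^2\sum_{e\in\cE^*}y_e\chi_\cA(e)+O(nR).
\end{equation}
Let $M_m=\max\{D_t(\cA):T_0\le t\le n,\ |\cA|\le m\}$. Thus
$0=M_0\le M_1\le\dots\le M_K=M_{K+1}$. We show that
\begin{equation}\label{eq:recursion}
M_m-M_{m-1}\le C(M_{m+1}-M_m)+CnR\qquad(1\le m\le K).
\end{equation}
Let $(t,\cA)$ attain $M_m$. There are three cases.
\begin{enumerate}
\item Some tight edge $(i,j)$ has $\chi_\cA(i,j)=-1$. Set $s=t$, $a=j$ and $a'=i$.
\item There is no such edge, but $\chi_\cA(e_s)=1$ for some $s\in[T_0,t)$. Take the last
such $s$, and write $e_s=(a,a')$. The second term of \eqref{eq:cut} is nonincreasing in
time, and the first increases by at most $f_s\le n$ between $s$ and $t$. Hence
$D_s(\cA)\ge M_m-CnR$.
\item Neither case applies. Then both terms of \eqref{eq:cut} are nonpositive, so
$M_m\le CnR$ and \eqref{eq:recursion} holds.
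\end{enumerate}
In the first two cases, $a\in\cA$, $a'\notin\cA$ and $D_s(\cA)\ge M_m-CnR$. Removing $a$
from $\cA$, or adding $a'$ to it, shows that
\[
D_{s,a}\ge M_m-M_{m-1}-CnR,\qquad D_{s,a'}\le M_{m+1}-M_m+CnR.
\]
Also $D_{s,a}\le C(D_{s,a'})_++CnR$, by \eqref{eq:tight} in the first case and by
\eqref{eq:played} in the second. This proves \eqref{eq:recursion}.

Downward induction from $m=K$ gives $M_1\le CnR$, that is, $D_{t,a}\le CnR$. The facts
we used are symmetric in the two ends of an edge. Exchanging the roles of $\I$ and
$\I^c$ therefore gives $-D_{t,a}\le CnR$ as well.

Since $R/n$ is small, $T_0\le n/2$, and \eqref{eq:apriori} gives $Z_t\ge cn$ for
$t\ge n/2$. Hence $|N_{t,a}-Z_tu_a|\le|D_{t,a}|/(Z_tu_a)\le CR$. Summing over $a$ gives
$|t-T^*Z_t|\le CR$, and the lemma follows.
\end{proof}

\subsection{Empirical information balance: proof of Theorem \ref{thm:anytime}}

Lemma~\ref{lem:track} proves the first inequality of the theorem. For the second, put
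$B=R^2/n$. Then $L\le B\le2(L+T_0)\le CWL$, so it suffices to show that
\begin{equation}\label{eq:goal}
T^*\hat Z_n=n-F(\bm S_n)+O(B).
\end{equation}

\paragraph{Linearization.}
We have $\hat C_{t,e}=\Psi_e(\bm N_t,\bm S_t)$, where
\[
\Psi_e(\bm N,\bm s)=\frac{(\Delta_e+s_i/N_i-s_j/N_j)^2}{2(1/N_i+1/N_j)}.
\]
This function is homogeneous of degree one and smooth near $(\bm p^*,\bm0)$. For a tight
edge, its gradient at that point is $(\bm d_e,\bm b_e)$. For $n/2\le t\le n$,
Lemmas~\ref{lem:good}(a) and~\ref{lem:track} place $(\bm N_t,\bm S_t)/t$ within $CR/n$
of $(\bm p^*,\bm0)$. Taylor's theorem gives
\begin{equation}\label{eq:taylor}
\hat C_{t,e}=t/T^*+\Lambda_e(\bm x_t,\bm S_t)+O(B)\qquad(e\in\cE^*).
\end{equation}
For an edge that is not tight, $\Psi_e(\bm p^*,\bm0)>1/T^*$, so
$\hat C_{t,e}\ge\hat Z_t+cn$. By Lemma~\ref{lem:good}(c), it follows that $e_t\in\cE^*$
and
\begin{equation}\label{eq:greedy}
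\Lambda_{e_t}(\bm x_t,\bm S_t)\le\min_{e\in\cE^*}\Lambda_e(\bm x_t,\bm S_t)+CB.
\end{equation}
On the hyperplane $H=\{\bm x:\sum_ax_a=0\}$, define the Lipschitz function
\[
\gap(\bm x,\bm s)=-F(\bm s)/T^*-\min_{e\in\cE^*}\Lambda_e(\bm x,\bm s).
\]
It is nonnegative by \eqref{eq:dual}. In view of \eqref{eq:taylor}, the estimate
\eqref{eq:goal} follows once we show that $\gap(\bm x_n,\bm S_n)\le CB$.

\paragraph{An error bound.}
Consider the linear program $\max_{\bm x\in H}\min_{e\in\cE^*}\Lambda_e(\bm x,\bm s)$.
Its dual minimizes $\sum_e\mu'_e\langle\bm b_e,\bm s\rangle$ over the probability vectors
$\bm\mu'$ for which $\sum_e\mu'_e\bm d_e$ is a constant vector. Pairing with $\bm u$
shows that the constant is $1/T^*$. So the dual feasible set is $\mathcal M/T^*$, and the
common value is $-F(\bm s)/T^*$. Therefore
\[
X(\bm s)=\{\bm z\in H:\Lambda_e(\bm z,\bm s)\ge-F(\bm s)/T^*
\text{ for all }e\in\cE^*\}
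\]
is nonempty, and $\gap(\cdot,\bm s)$ vanishes on it.

Give $H$ the inner product $(\bm x,\bm z)_u=\sum_ax_az_a/u_a$, and let $V(\bm x,\bm s)$
be the distance from $\bm x$ to $X(\bm s)$. The theorem of \citet{hoffman1952} states
that the distance from a point to the solution set of a feasible finite system of linear
inequalities is at most a constant times the largest violation at that point. The
constant depends on the coefficient matrix and the norm, but not on the right-hand side.
Together with the Lipschitz property of $\gap$, this gives
\begin{equation}\label{eq:hoffman}
cV\le\gap\le CV,\qquad V(\bm x,\bm s')\le V(\bm x,\bm s)+C|\bm s-\bm s'|.
\end{equation}
For the last inequality, apply the first one at $(\bm z,\bm s')$, where $\bm z$ is the
point of $X(\bm s)$ nearest to $\bm x$. Write $V_t=V(\bm x_t,\bm S_t)$. Since
$\gap(\bm0,\bm0)=0$, we have $V_t\le CR$ for $n/2\le t\le n$.

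\paragraph{Drift over a window.}
Let $w=\lceil AB\rceil$, where $A\ge1$ is a constant to be chosen. In this paragraph
$c$ and $C$ do not depend on $A$. Fix $t$ with $n/2\le t\le n-w$. For $t\le r\le t+w$,
\[
|\bm x_r-\bm x_t|\le Cw,\qquad|\bm S_r-\bm S_t|\le C\sqrt{wL}\le CwA^{-1/2}.
\]
Let $\bm z$ be the point of $X(\bm S_t)$ nearest to $\bm x_t$. These bounds and
\eqref{eq:greedy} at time $r$ give
\begin{equation}\label{eq:descent}
\langle\bm d_{e_r},\bm x_t-\bm z\rangle
=\Lambda_{e_r}(\bm x_t,\bm S_t)-\Lambda_{e_r}(\bm z,\bm S_t)
\le-\gap(\bm x_t,\bm S_t)+Cw\le-cV_t+Cw.
\end{equation}

At the allocation $\bm p^*$, the IDS probabilities for a tight edge $e$ form the vector
$\bm h^*_e=(u_ad_{e,a})_a$. For every $\bm x\in H$,
\[
(\bm h^*_e-\bm p^*,\bm x)_u=\langle\bm d_e,\bm x\rangle.
\]
By Lemma~\ref{lem:track}, $h_{r,a}=h^*_{e_r,a}+O(R/n)$. Lemma~\ref{lem:good}(b) then
gives
\[
\bm x_{t+w}-\bm x_t=\sum_{r=t}^{t+w-1}(\bm h^*_{e_r}-\bm p^*)
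+O\big(wR/n+wA^{-1/2}\big).
\]
Expanding the square and using \eqref{eq:descent}, we find
\[
\|\bm x_{t+w}-\bm z\|_u^2\le V_t^2-2cwV_t+Cw^2+CwV_t\big(R/n+A^{-1/2}\big).
\]
Suppose that $V_t\ge Aw$. For $A$ large and $R/n$ small, the right side is at most
$V_t^2-cwV_t$. By \eqref{eq:hoffman},
\[
V_{t+w}\le V_t-cw/2+CwA^{-1/2}\le V_t-cw/4
\]
for $A$ large. If instead $V_t<Aw$, then $V_{t+w}\le(A+C)w$. In both cases,
\begin{equation}\label{eq:window}
V_{t+w}\le\max\{(A+C)w,\ V_t-cw/4\}.
\end{equation}

Now fix $A$. Since $B/n=(R/n)^2$ is small, $w\le n/4$. Apply \eqref{eq:window} to the
$\lfloor n/(2w)\rfloor$ consecutive windows that end at $n$. Their total length is at
least $n/4$, so $V_n\le\max\{(A+C)w,\ CR-cn/16\}$. The second entry is negative when
$R/n$ is small. Hence $\gap(\bm x_n,\bm S_n)=O(B)$, which proves
Theorem~\ref{thm:anytime}. \qed

\subsection{Completing the proof of Theorem \ref{thm:main}}

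Let $\ell$ be large, and write $\tau=\tau_\delta$. Put
\[
\omega=\sqrt{\ell\log\ell},\qquad Q=W\log(\ell+W).
\]
Then $\E Q\le\E[W]\log\ell+\E[W\log W]=O(\log\ell)$.

\paragraph{A first bound.}
Let $n'=\lceil T^*\ell+A(\omega+Q)\rceil$ for a constant $A\ge2$. With constants that do
not depend on $A$, we have $\log(n'+\ell+W)\le C(\log A)\log(\ell+W)$ and
$n'\le CA(\ell+Q)$. Considering $W\le\ell$ and $W>\ell$ separately shows that
$(\ell+Q)\log(\ell+W)\le C(\omega+Q)^2$. With \eqref{eq:increments}, these bounds give
\begin{equation}\label{eq:crude}
W\log(n'+\ell)\le C(\log A)Q,\qquad
\max_{t\le n'}|\bm S_t|\le C\sqrt{A\log A}\,(\omega+Q).
\end{equation}
For $A$ large, Theorem~\ref{thm:anytime} therefore applies at $n'$ and gives
$\hat Z_{n'}>\gamma(n',\delta)$. We fix such an $A$. Then $\tau\le n'$.

\paragraph{A sharper bound.}
Let $m_a=\lceil\ell u_a+A'\omega\rceil$ for a large constant $A'$. Let $\sigma$ be the
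minimum of $\tau$ and the first time at which some count $N_{t,a}$ reaches $m_a$. We
claim that, almost surely,
\begin{equation}\label{eq:pathwise}
\tau\le T^*\ell+F(\bm S_\sigma)+CQ.
\end{equation}
If $Q>\omega$, this follows from $\sigma\le\tau\le n'$ and \eqref{eq:crude}.

Suppose that $Q\le\omega$. By Theorem~\ref{thm:anytime},
$N_{\tau,a}\le N_{n',a}\le\ell u_a+C\omega<m_a$ for all $a$, so $\sigma=\tau$. If
$\tau-1<T^*\ell/2$, then \eqref{eq:pathwise} holds because
$|F(\bm S_\sigma)|\le C\omega=o(\ell)$. Otherwise Theorem~\ref{thm:anytime} applies at
time $\tau-1$, since $W\log\tau\le C\omega$. The algorithm has not stopped at that time,
so
\[
\tau-1-F(\bm S_{\tau-1})\le T^*\gamma(\tau-1,\delta)+CQ\le T^*\ell+CQ.
\]
By \eqref{eq:increments}, $|\bm S_\tau-\bm S_{\tau-1}|\le CQ$. This proves
\eqref{eq:pathwise}.

\paragraph{Taking expectations.}
Consider the sampling rule that follows the algorithm until $\sigma$ and then plays each
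arm $a$ until it has $m_a$ samples. Under this rule, the vector of centered sums is a
martingale that equals $\bm S(\bm m)$ at the deterministic time $\sum_am_a$. Since $F$
is convex, optional stopping and \eqref{eq:fixedm} give
\[
\E F(\bm S_\sigma)\le\E F(\bm S(\bm m))\le\kappa\sqrt\ell+C\sqrt{\log\ell}.
\]
Taking expectations in \eqref{eq:pathwise} proves the theorem. \qed

\section{Proof of Proposition \ref{prop:kappa}: structure of the dual solutions}
\label{app:kappa}

Let $(i,j)$ and $(i',j')$ be tight. Add their two equality constraints, and compare with
the constraints for $(i,j')$ and $(i',j)$. This gives
$\Delta_{(i,j)}^2+\Delta_{(i',j')}^2\le\Delta_{(i,j')}^2+\Delta_{(i',j)}^2$, that is,
\[
(\theta_i-\theta_{i'})(\theta_j-\theta_{j'})\ge0.
\]
So for each $\bm y\in\cY$, the coupling $\sum y_{(i,j)}\delta_{(\theta_i,\theta_j)}$ has
monotone support, and therefore equals $\pi$. All edges between two matched classes are
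tight, since one of them is tight and $\bm u$ is constant on classes.

Given $\bm y\in\cY$, assign to arm $a$ the probability distribution
$P_a=u_a^{-2}\sum_{e\ni a}y_e\delta_{\Delta_e}$. Within each class, the $P_a$ average to
the gap distribution of that class. Conversely, every family $(P_a)$ with this property
comes from some $\bm y\in\cY$. Indeed, for two matched classes with gap $\Delta$ and
$\pi$-mass $\pi_0$, set
\[
y_{(i,j)}=u_i^2P_i(\{\Delta\})\,u_j^2P_j(\{\Delta\})/\pi_0
\]
on the edges between them, and set all other coordinates to zero.

Changing the signs of $G_i$ for $i\in\I$ in \eqref{eq:F}, we obtain
\[
\kappa=\E\max_{(P_a)}\sum_au_a^{3/2}G_a\int x\,P_a(\mathrm dx).
\]
The maximization separates over classes. Within a class of size $m$, a choice of $(P_a)$
is a coupling of the uniform distribution on its arms with its gap distribution. By the
rearrangement inequality, it is optimal to assign the $r$-th quantile block to the arm
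with the $r$-th smallest $G_a$. This proves the formula.

The numbers $\E[G_{r:m}]$ are strictly increasing in $r$ and sum to zero, while
$\bar\Delta_{\cC,r}$ is nondecreasing in $r$. So the contribution of $\cC$ is
nonnegative, and it is positive exactly when $\bar\Delta_{\cC,1}<\bar\Delta_{\cC,m}$.
This happens if and only if $m\ge2$ and the gap distribution is not a point mass. If
$k\in\{1,K-1\}$, one side consists of a single arm, and every class on the other side is
matched only with that arm. Hence $\kappa=0$ in this case. \qed

\section{Proof of Theorem \ref{thm:lower}: second-order sample complexity}
\label{app:lower}

Fix a $\delta$-correct algorithm, with $\ell$ large. The constants below do not depend on
the algorithm. We may assume that $\E\tau\le2T^*\ell$. Write $\bm N=\bm N_\tau$,
$\bm S=\bm S_\tau$ and $\Lambda_e=\Lambda_e(\bm N,\bm S)$. By Wald's identities,
$\E\bm S=\bm0$ and $\E|\bm S|^2=\E\tau\le C\ell$. Put $\eta=\ell^{-1/3}$.

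\paragraph{Change of measure.}
For $e=(i,j)\in\cE^*$ and $z\in\{-\eta,0,\eta\}$, let $\bm\lambda^{e,z}$ be obtained from
$\bm\theta$ by moving both $\theta_i$ and $\theta_j$ to $\bar\theta_e+z$. The
log-likelihood ratio of $\bm\theta$ against $\bm\lambda^{e,z}$ at time $\tau$ is
\begin{equation}\label{eq:llr}
\cL_{e,z}=\Lambda_e-z\big(\langle\bm b_e,\bm N\rangle+S_i+S_j\big)+z^2(N_i+N_j)/2.
\end{equation}
The vector $\bm\lambda^{e,z}$ is a limit of instances with distinct means in which arm
$j$ is better than arm $i$. For these instances $\I$ is a wrong answer. Probabilities of
events with a finite horizon are continuous in the means. Hence, under
$\bm\lambda^{e,z}$, the event $E$ that the algorithm stops and returns $\I$ has
probability at most $\delta$.

It follows that $\E[e^{\ell-\cL_{e,z}}\one_E]\le1$. We also have
$\E[e^{-\cL_{e,z}}]\le1$ and $\Prob(E^c)\le\delta$. The inequality
\[
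(\ell-\cL_{e,z})_+\le e^{\ell-\cL_{e,z}}\one_E+\ell\one_{E^c}+e^{-\cL_{e,z}}
\]
now shows that $\E(\ell-\cL_{e,z})_+\le3$. So $\cL=\min_{e,z}\cL_{e,z}$ and
$U=(\ell-\cL)_+$ satisfy $\E U\le C$.

Let $\bm\mu$ be a vertex of $\mathcal M$ that attains the minimum in \eqref{eq:dual} at
$(\bm N,\bm S)$. Define
\[
g=\sum_e\mu_e(\Lambda_e-\cL)=\tau-F(\bm S)-T^*\cL.
\]
Each summand is nonnegative, because $\Lambda_e=\cL_{e,0}$. We have
\begin{equation}\label{eq:lowerpath}
\tau\ge T^*\ell+F(\bm S)+g-T^*U.
\end{equation}
In particular $\E g<\infty$. Since $\E F(\bm S)\ge F(\E\bm S)=0$, this already proves
that $\E\tau\ge T^*\ell-C$.

\paragraph{The cost of under-sampling an arm.}
The polytope $\mathcal M$ has finitely many vertices, so $\mu_e\ge c$ whenever
$\mu_e>0$. For such an edge, $0\le\Lambda_e-\cL\le Cg$. Put
$\bm x=\bm N-\tau\bm p^*$. By \eqref{eq:llr} and $\cL\le\cL_{e,\pm\eta}$,
\[
|\langle\bm b_e,\bm x\rangle|=|\langle\bm b_e,\bm N\rangle|
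\le C\big(g/\eta+|\bm S|+\eta\tau\big).
\]
Moreover,
\[
\langle\bm d_e,\bm x\rangle
=(\Lambda_e-\cL)-\frac{g+F(\bm S)}{T^*}-\langle\bm b_e,\bm S\rangle=O(g+|\bm S|).
\]
The two nonzero entries of $\bm b_e$ have opposite signs, and those of $\bm d_e$ are
positive. So these two linear forms determine $x_i$ and $x_j$. Every arm lies on an edge
with $\mu_e>0$, and therefore $|\bm x|\le C(g/\eta+|\bm S|+\eta\tau)$. In particular,
$N_a\ge(p_a^*-C\eta)\tau-C(g/\eta+|\bm S|)$. For $\ell$ large the coefficient of $\tau$
is positive, and \eqref{eq:lowerpath} gives
\[
N_a\ge\ell u_a-c_3\big(\eta\ell+g/\eta+|\bm S|+U\big)
\]
for a constant $c_3$.

Let $m_a=\lfloor\ell u_a-c_3(A+2)\eta\ell\rfloor$, where $A$ is a large constant. These
integers are positive for large $\ell$. Since $\eta\ell=\eta^{-2}$, we have
$g/\eta-A\eta\ell\le g^2/A$ and $|\bm S|-\eta\ell\le\eta^2|\bm S|^2$. Thus
$(m_a-N_a)_+\le c_3(g^2/A+\eta^2|\bm S|^2+U)$, and
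\begin{equation}\label{eq:shortfall}
\E\sqrt{(m_a-N_a)_+}\le C\big(A^{-1/2}\,\E g+\ell^{1/6}\big),
\end{equation}
where $C$ does not depend on $A$.

\paragraph{Comparison with a fixed design.}
Put $N'_a=\max\{N_a,m_a\}$ and $\bm S'=\bm S(\bm N')$. Given the history at $\tau$, the
difference $S'_a-S_a$ is centered normal with variance $(m_a-N_a)_+$. Since $F$ is
Lipschitz, \eqref{eq:shortfall} lets us fix $A$ so large that
\[
\E F(\bm S)\ge\E F(\bm S')-\E g-C\ell^{1/6}.
\]

For each arm $a$, consider the filtration that reveals its rewards one at a time, and
that contains from the start the rewards of all other arms and the internal randomness of
the algorithm. In this filtration, $N'_a\ge m_a$ is an integrable stopping time. By
Wald's identity, the conditional mean of $\bm S'$, given the first $m_a$ rewards of every
arm $a$, is $\bm S(\bm m)$. Jensen's inequality and \eqref{eq:fixedm} give
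\[
\E F(\bm S')\ge\E F(\bm S(\bm m))\ge\kappa\sqrt\ell-C\ell^{1/6}.
\]
Taking expectations in \eqref{eq:lowerpath} and using the last two displays, we obtain
$\E\tau\ge T^*\ell+\kappa\sqrt\ell-C\ell^{1/6}$. \qed

\end{document}
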